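# Denoise–Renoise Sampling on the Hypercube: A Square Law, a Linear Threshold and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

The denoise–renoise sampler of Pham et al. (2025) draws every clean bit from its posterior marginal, adds fresh noise, and repeats. It attains the best FID in that work, but the convergence theory does not cover it. We determine its output for $d$-bit data governed by a latent variable on a compact manifold. When the number $K$ of denoiser calls lies between $\operatorname{polylog} d$ and $d/\operatorname{polylog} d$, the sampler converges to the wrong distribution, even with a perfect denoiser: the latent density $p$ is replaced by $p^2$. The bias disappears once $K$ exceeds $d\operatorname{polylog} d$. We then show that extrapolating every second denoiser output, with coefficient $\sqrt2$, removes the bias at no extra cost, so that $\operatorname{polylog} d$ calls suffice. All bounds are non-asymptotic and allow a learned denoiser and an arbitrary initial state.

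## Introduction

Convergence results for discrete diffusion compare a sampler with the time reversal of the noising process, so they concern samplers that change few bits per step. Another family of samplers predicts a whole clean sample and then corrupts it afresh (Rampas et al., 2022; Boget, 2025; Pham et al., 2025). Such a step can revise any earlier decision.

Pham et al. (2025) prove error bounds for a discretized time reversal on the hypercube. Their best FID on binarized MNIST, however, comes from a denoise–renoise sampler, and it deteriorates from 2.89 to 4.36 as the number of steps grows from 200 to 500. At high noise this sampler changes about half of the bits per step, however fine the time grid. Refining the grid therefore does not make its steps more accurate, and it is unclear which distribution it approaches.

**Contributions.** We answer this question for data with a smooth latent structure of fixed dimension.

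- **A square law.** In the sublinear regime, the output has latent density proportional to $p^2$, where $p$ is the true density with respect to the volume of the data manifold (Theorem 2.3).
- **A linear threshold.** The output becomes correct when the mesh of the grid falls below $1/d$, up to logarithms (Theorem 2.4). On the usual schedules, the transition is at $K=\widetilde\Theta(d)$.
- **A correction.** One extrapolation parameter turns the exponent $2$ into any $\beta\in(0,2]$. For $\beta=1$, polylogarithmically many calls recover the data distribution (Theorem 2.3 and Corollary 2.6).
- **Self-correction.** Nothing is assumed about the initial state or about the accuracy of the denoiser at high noise. At the other levels, an inverse-polynomial $\mathrm L^2$ error suffices.

**Notation.** Let $d\ge3$ and $L=\log d$. Operations on vectors of $\mathbb R^d$ act coordinatewise. We set $\langle w,w'\rangle=d^{-1}\sum_iw_iw_i'$ and $|w|^2=\langle w,w\rangle$. For $q\in[-1,1]^d$, $\mathrm{Rad}(q)$ is the product law on $\{\pm1\}^d$ with mean $q$. We write $\mathcal W$ for the Wasserstein distance whose cost is the fraction of differing bits. It is bounded by the total variation distance.

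## 1. Forward process and denoise–renoise samplers

### 1.1 Forward process and denoiser

Let $Z\sim\mu^\star$ be a data point in $\{\pm1\}^d$. The forward process flips each bit at unit rate. Given $Z$, its state $X$ at time $t$ has law $\mathrm{Rad}(\alpha Z)$, where $\alpha=e^{-2t}$. Write $\mu_\alpha$ for the law of $X$, and set
$$m_\alpha(x)=\mathbb E[Z\mid X=x],\qquad y=\frac x\alpha,\qquad \sigma^2=\frac1{\alpha^2d},\qquad v=1-\alpha^2 .$$
The discrete denoiser of Pham et al. is $(1-x\,m_\alpha(x))/2$, so we call $m_\alpha$ the denoiser as well.

### 1.2 Data on a latent manifold

Let $M$ be a compact, connected, smooth manifold without boundary, of dimension $n\geq1$. Given $f:M\to(-1,1)^d$, put $P_{\alpha,\theta}=\mathrm{Rad}(\alpha f(\theta))$. We equip $M$ with the induced metric $g_{ab}=\langle\partial_af,\partial_bf\rangle$, its volume $\mathrm{vol}$ and its Laplacian $\Delta$. For a probability density $p$ with respect to $\mathrm{vol}$ and $\beta>0$, define
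$$\pi_\beta(d\theta)=\frac{p(\theta)^\beta\,\mathrm{vol}(d\theta)}{\int p^\beta\,d\mathrm{vol}},\qquad \mu^{(\beta)}=\int P_{1,\theta}\,\pi_\beta(d\theta).$$
The data law is $\mu^\star=\mu^{(1)}$, and we write $\pi=\pi_1$. Thus a data point is a random binarization of a grey-level image $f(\theta)$.

### 1.3 Generative process

Fix a grid $T=t_0>\dots>t_K=0$ with mesh $h=\max_k(t_k-t_{k+1})$, and let $\alpha_k=e^{-2t_k}$. Let $\hat m_\alpha$ be a learned denoiser with values in $[-1,1]^d$, and write $\hat m_k=\hat m_{\alpha_k}(X_k)$. For a fixed $\gamma\ge0$, we study
$$X_{k+1}\sim\mathrm{Rad}\Big(\alpha_{k+1}\big[\hat m_k+\gamma_k(\hat m_k-\hat m_{k-1})\big]\Big),\qquad 
\gamma_k=\begin{cases}\gamma,&k\text{ odd and }\alpha_{k-1}\le1/L,\\0,&\text{otherwise.}\end{cases}\tag{1}$$
Means are clipped to $[-1,1]$, which has no effect when $d$ is large and $h\le1$. The output $X_K$ costs $K$ denoiser calls.

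For $\gamma=0$, a step draws independent clean bits with means $\hat m_k$ and noises them to time $t_{k+1}$. This is exactly the denoise–renoise sampler of Pham et al.

### 1.4 Where the square comes from

The following picture is heuristic; the proofs are in the appendices. At high noise, renoising displaces the latent point by a centered vector of covariance $\sigma^2\mathrm{Id}$. A joint posterior sample would then add a drift $\sigma^2\nabla\log p$ and a second fluctuation of covariance $\sigma^2\mathrm{Id}$. Together these form a Langevin step for $p$.

Sampling the bits independently keeps the drift. It loses the second fluctuation, which is carried by the correlations between bits. The generator becomes $\frac12\Delta+\nabla\log p\cdot\nabla$, whose invariant density is proportional to $p^2$. Extrapolation scales a drift linearly and a variance quadratically, so it can restore the balance.

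## 2. Convergence of denoise–renoise samplers

**Assumption 2.1.** For a fixed reference metric on $M$, there are positive constants $(b_j)_{j\ge0}$ such that, for all $i$, $\theta$, $\theta'$ and $j\geq1$,
$$|f_i|\le1-b_0,\qquad |f(\theta)-f(\theta')|\ge b_0\operatorname{dist}(\theta,\theta'),\qquad \|f_i\|_{C^j}+\|\log p\|_{C^j}\le b_j .$$

All constants $c,C$, including those implicit in $\lesssim$ and $O(\cdot)$, depend only on $M$, $(b_j)$ and $\gamma$.

**Assumption 2.2.** We have $\alpha_0^2d\le L$ and $K\le d^2$. For each $k<K$ with $\alpha_k^2d\ge L$,
$$\mathbb E_{X\sim\mu_{\alpha_k}}|\hat m_{\alpha_k}(X)-m_{\alpha_k}(X)|^2\le\varepsilon^2 .$$

The first condition holds as soon as $T\ge\frac14\log d$. The last one bounds the excess risk of the $\mathrm L^2$ denoising loss. The law of $X_0$ is arbitrary.

**Theorem 2.3.** *Under Assumptions 2.1 and 2.2, let*
$$\beta=\frac{2(2+\gamma)}{1+(1+\gamma)^2}.$$
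*Then*
$$\mathcal W\big(\mathrm{Law}(X_K),\mu^{(\beta)}\big)\le C L^{1/2}h^{1/6}+CL\,(K/d)^{1/3}+d^C\varepsilon .$$

The original sampler, $\gamma=0$, has $\beta=2$. The choice $\gamma=\sqrt2$ gives $\beta=1$, and $\beta$ decreases to $0$ as $\gamma$ grows. The proof is in Appendix C.1.

The theorem allows arbitrary errors until $\alpha^2d$ reaches $L$. The exact backward process has no such tolerance. Started at that level from $P_{\alpha,\theta_0}$, it returns a posterior sample, whose latent point is within $o(1)$ of $\theta_0$ in probability (Lemmas A.1 and A.3).

The next result shows that the restriction to sublinear $K$ cannot be removed.

**Theorem 2.4.** *Under Assumptions 2.1 and 2.2, for every fixed $\gamma\geq0$,*
$$\mathcal W\big(\mathrm{Law}(X_K),\mu^\star\big)\le CL^{4/3}(hd)^{1/12}+d^C\varepsilon .$$

On such a grid, the latent point has time to equilibrate during the last steps, where the error due to independent sampling is small. The proof is in Appendix C.2. The two limits are distinct whenever the latent laws are.

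**Proposition 2.5.** *Under Assumption 2.1, with $W_1$ the Wasserstein distance on $M$,*
$$\mathcal W(\mu^\star,\mu^{(\beta)})\ge c\,W_1(\pi,\pi_\beta)-Cd^{-1/2}.$$

The proof is in Appendix C.3. The linear, quadratic and cosine schedules of Pham et al. all satisfy $h\le2T/K$, which gives the following consequence.

**Corollary 2.6.** *Let $d\to\infty$ under Assumption 2.1. Use one of these schedules with $L/4\le T\le L$ and $K\le d^2$, and let $\varepsilon\le d^{-C'}$ for a large enough constant $C'$. Then, in $\mathcal W$:*

| Sampler | Number of calls | The output approaches |
|---|---|---|
| $\gamma=0$ | $L^4\ll K\ll d/L^3$ | $\mu^{(2)}$ |
| $\gamma=0$ | $K\gg dL^{17}$ | $\mu^\star$ |
| $\gamma=\sqrt2$ | $L^4\ll K\ll d/L^3$ | $\mu^\star$ |

*In the first row, if $W_1(\pi,\pi_2)$ stays bounded away from zero, then so does the error with respect to $\mu^\star$, in $\mathcal W$, in total variation and in KL.*

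## 3. Existing works on renoising and discrete diffusion samplers

**Time reversal.** Pham et al. (2025) and Dmitriev et al. (2026a) obtain step counts nearly linear in $d$ for arbitrary data. Dmitriev et al. (2026b) give guarantees that adapt to the structure of the target, and Chen and Wang (2026) separate different noising processes. Gourevitch et al. (2026) and Casado Noguerales et al. (2026) study which posterior quantities a factorized sampler should use. Yuan et al. (2026) analyze added stochasticity in continuous time, where it leaves the marginals unchanged. We know of no result identifying the output of (1).

**Renoising.** Alternating corruption with an exact joint posterior sample preserves the data law (Bengio et al., 2013). The same holds for an exact flow map, as in multistep consistency sampling (Song et al., 2023; *Just Add Noise*, 2026). Okhotin et al. (2023) observe that reversing conditionally independent noisings requires a non-Markov process. Our results concern the coordinatewise denoiser that regression provides.

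**The factor two.** The mechanism of Section 1.4 has precedents at a fixed noise level. For Gaussian noise, Hyvärinen (2024) obtains a Langevin sampler by taking only half of the denoising step. Reali and Griffiths (2010) identify iterated posterior-mean learning of a Bernoulli parameter with a Wright–Fisher chain, whose stationary Beta parameters are about twice those of the prior. We treat the annealed sampler on $d$ bits, with curved data and a learned denoiser, and locate the threshold at which the bias ends.

**Techniques.** We use the weak-error argument of Talay and Tubaro (1990), hypercontractive control of Rényi divergences as in Vempala and Wibisono (2019), and the entropy method for local equilibrium of Guo et al. (1988).

## 4. An example and conclusions

Take the circle, $f_i(\theta)=\frac12\cos(\theta-2\pi i/d)$ and $p\propto e^{\kappa\cos\theta}$ with $\kappa>0$. The data are binarized sinusoids with a random phase, and the induced metric is constant. In the sublinear regime, the original sampler returns binarized sinusoids whose phase has concentration $2\kappa$. Individual samples look like data, but the population is less diverse. With $\gamma=\sqrt2$, the concentration is $\kappa$.

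Our results have limitations. The convergence is in $\mathcal W$, not in KL. The latent dimension is fixed, the exponents are not optimized, and the window $K=\widetilde\Theta(d)$ is not described. We ran no experiments, and the theorems do not establish that this bias causes the deterioration observed on MNIST.

## A. Preliminaries

Both theorems are trivial unless $d$ is large and $h\le L^{-3}$, which we now assume. By Assumption 2.1, $g$ is uniformly equivalent to the reference metric, and its normal charts have uniform radius and derivative bounds. At the origin of such a chart,
$$\langle\partial_af,\partial_bf\rangle=\delta_{ab},\qquad\langle\partial_af,\partial_b\partial_{b'}f\rangle=0,\qquad\nabla\det g=0.\tag2$$

### A.1 Basic facts

Put $\omega(\theta)=1/(1-\alpha^2f(\theta)^2)$. The denoiser of the product law $P_{1,\theta}$ is
$$m^\theta(x)=\frac{f+\alpha x}{1+\alpha xf}=v\omega f+\alpha^2(1-f^2)\omega\, y,\qquad\text{where}\quad v\omega+\alpha^2(1-f^2)\omega=1.\tag3$$
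We have $m_\alpha(x)=\mathbb E_x[m^\theta(x)]$, where $\mathbb E_x$ averages over the posterior of $\theta$. Since $1\pm m^\theta=(1\pm f)(1\pm\alpha x)/(1+\alpha xf)$,
$$1-(m_i^\theta)^2\asymp v,\qquad|m_i^\theta-m_i^{\theta'}|\lesssim v\operatorname{dist}(\theta,\theta').\tag4$$
The log-likelihood is $Cd$-Lipschitz in $\theta$. Integrating over a ball of radius $1/d$ gives the first of the following relations, and the second is a direct computation:
$$P_{\alpha,\theta}\le d^C\mu_\alpha,\qquad 1+\chi^2(\mathrm{Rad}(q)\,|\,\mathrm{Rad}(q'))=\prod_i\Big(1+\frac{(q_i-q_i')^2}{1-q_i'^2}\Big).\tag5$$

We use three standard results.

**(T1)** For a product law $P$, Marton's inequality gives $\mathcal W(\nu,P)^2\le\mathrm{KL}(\nu|P)/(2d)$ (Boucheron et al., 2013).

**(T2)** Let $P$ be a product law whose marginal probabilities are bounded below by a constant. Resample each bit from $P$ independently with probability $\eta$. This operation multiplies $\mathrm{KL}(\cdot|P)$ by at most $1-\eta$, by convexity and Shearer's inequality. On densities it is a contraction from $\mathrm L^2(P)$ to $\mathrm L^{2+c\eta}(P)$ (Diaconis and Saloff-Coste, 1996).

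**(T3)** Let $(\mathsf P_s)$ be the semigroup of $\mathcal A_\beta=\Delta+\beta\nabla\log p\cdot\nabla$. Then
$$\|\mathsf P_s\varphi-\pi_\beta(\varphi)\|_{C^3}\le Ce^{-cs}\|\varphi\|_{C^3},\qquad\|\mathsf P_s\varphi-\varphi-s\mathcal A_\beta\varphi\|_\infty\le Cs^{3/2}\|\varphi\|_{C^3}.$$
The first bound follows from differentiability of stochastic flows for $s\le1$ (Kunita, 1990), and from Doeblin's condition and Schauder estimates for $s\ge1$ (Krylov, 1996). The second follows from Itô's formula, since $\mathcal A_\beta\varphi$ is Lipschitz.

**Splitting the noise.** Let $\tilde\alpha=2\alpha/(1+\alpha)$. When $\tilde\alpha q\in[-1,1]^d$, we can sample $\mathrm{Rad}(\alpha q)$ by sampling $\mathrm{Rad}(\tilde\alpha q)$ and flipping each bit with probability $\eta=(1-\alpha)/4\ge v/8$. We call these the *final flips*.

All entries of the one-bit flip kernel are at least $\eta$. Hence, for each $\theta$, the final flips factor as a Markov kernel taking $P_{\tilde\alpha,\theta}$ to $P_{\alpha,\theta}$, followed by the resampling in (T2) with $P=P_{\alpha,\theta}$.

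### A.2 Weak seminorms and the latent coordinate

A noisy vector $y$ is far from $f(M)$ in Euclidean norm, but close to it when tested against smooth families of vectors. Call a *factor* any covariant derivative of $f$ or $\omega$ of order $0,\dots,6$, taken at any point, in unit directions, and at any $\alpha\in[0,1]$. Define
$$[e]=\sup\{|\langle e,w\rangle|:\ w\text{ is a product of at most two factors}\}.$$
Define $[\![e]\!]$ in the same way with at most five factors. Then $[e]\le[\![e]\!]\lesssim|e|$. We say that $x$ is *$\zeta$-typical* at level $\alpha$ if $[\![y-f(\theta)]\!]\le\zeta$ for some $\theta$.

**Lemma A.1.** *Let $X\sim\mathrm{Rad}(\alpha q)$ with $\|q\|_\infty\lesssim1$, and let $\xi=X/\alpha-q$. Then*
$$\mathbb E[\![\xi]\!]\lesssim\sigma,\qquad\mathbb P([\![\xi]\!]>s)\le d^Ce^{-cs^2/\sigma^2}.$$
*For vectors $w,w'$ with bounded entries,*
$$\mathbb E\langle\xi,w\rangle\langle\xi,w'\rangle=d^{-1}\langle\operatorname{Var}\xi,ww'\rangle=\sigma^2\langle w,w'\rangle+O(1/d).\tag6$$
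*If $\alpha\ge1/2$ and $\max_i\operatorname{Var}\xi_i\le V$, then $\mathbb E\big([\xi]^2\big)\lesssim VL/d+L^2/d^2$.*

*Proof.* The $\xi_i$ are independent, centered and bounded by $2/\alpha$, with variance $\alpha^{-2}-q_i^2$. This gives (6). The test vectors form finitely many families of bounded dimension, each Lipschitz in $\ell^\infty$. Dudley's inequality gives the first bound. Hoeffding's and Bernstein's inequalities on a $d^{-2}$-net give the other two. ∎

Let $\Theta(y)$ be a minimizer of $\theta\mapsto|y-f(\theta)|$. In a normal chart at $\theta_0$, put
$$u(e)_a=\langle e,\partial_af(\theta_0)\rangle,\qquad S(e)_{ab}=\langle e,\partial_a\partial_bf(\theta_0)\rangle .$$

**Lemma A.2.** *There is $\zeta_0>0$ such that, on $\{[e]\le\zeta_0\}$, the map $e\mapsto\Theta(f(\theta_0)+e)$ has three bounded derivatives with respect to $[\cdot]$, and*
$$\Theta(f(\theta_0)+e)=u(e)+S(e)u(e)+O([e]^3).\tag7$$

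*Proof.* We minimize $\frac12|f(\theta)-f(\theta_0)|^2-\langle e,f(\theta)\rangle$. By Assumption 2.1, every minimizer is within $O([e])$ of $\theta_0$. By (2), the first term is $\frac12\|\theta\|^2+O(\|\theta\|^4)$. The first-order condition is therefore
$$\theta+O(\|\theta\|^3)=u(e)+S(e)\theta+O([e]\,\|\theta\|^2).$$
Both claims follow from the implicit function theorem. ∎

### A.3 Expansion of the denoiser

At the origin of a normal chart, define
$$\mathcal I_{ab}=\langle\omega\,\partial_af,\partial_bf\rangle,\qquad\Gamma_a=\sum_{b,b'}\langle\omega\,\partial_bf,\partial_a\partial_{b'}f\rangle(\mathcal I^{-1})_{bb'} .$$
By (2), $\mathcal I\succeq\mathrm{Id}$ and $\Gamma=O(\alpha^2)$.

**Lemma A.3.** *After decreasing $\zeta_0$, let $\sigma\le\zeta\le\zeta_0$ and $m=m_\alpha(x)$.*

*(a) If $[y-f(\theta_0)]\le\zeta$, the likelihood has a unique maximizer $\hat\theta$, and $\operatorname{dist}(\hat\theta,\theta_0)\lesssim\zeta$. The posterior density is at most $C\sigma^{-n}\exp(-c\operatorname{dist}(\theta,\hat\theta)^2/\sigma^2)$.*

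*(b) If $[\![y-f(\theta_0)]\!]\le\zeta$, then, in a normal chart at $\hat\theta$ and with $e=y-f(\hat\theta)$,*
$$[m-f(\hat\theta)]\lesssim\sigma^2+\alpha^2\zeta,\qquad u(e)=O(\alpha^2\zeta),\qquad[m-y]\lesssim v\zeta,\tag8$$
$$u(m-y)=v\sigma^2(\nabla\log p-\Gamma)+O(v\zeta^3),\qquad S(m-y)=-vS(\omega e)+O(v\zeta^2).\tag9$$

*Proof.* (a) Let $\psi(\theta)=-\sigma^2\log P_{\alpha,\theta}(x)$, so that $\nabla\psi=\langle f-y,\omega\nabla f\rangle$. The function $J(\theta)=\sigma^2\mathrm{KL}(P_{\alpha,\theta_0}|P_{\alpha,\theta})$ has bounded derivatives. By Pinsker's inequality in each coordinate, $J(\theta)\ge\frac12|f(\theta)-f(\theta_0)|^2$. Moreover, $\nabla\psi-\nabla J=O(\zeta)$ in $C^3$.

Thus $\psi$ is uniformly convex on a fixed ball around $\theta_0$ and exceeds $\psi(\theta_0)+c$ outside it. Its minimizer $\hat\theta$ is unique and lies within $O(\zeta)$ of $\theta_0$, and $\psi-\psi(\hat\theta)\asymp\operatorname{dist}(\cdot,\hat\theta)^2$. The posterior is proportional to $pe^{-\psi/\sigma^2}$, which proves (a).

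(b) We have $[\![e]\!]\lesssim\zeta$. By (a), cutting off the posterior outside the chart produces errors $O(\sigma^4)$, and $\mathbb E_x\|\theta\|^j\lesssim\sigma^j$ for $j\le3$. Integration by parts and (2) give
$$\mathbb E_x\nabla\psi=\sigma^2\nabla\log p(0)+O(\sigma^3),\qquad\mathbb E_x[\nabla\psi\,\theta^{\mathsf T}]=\sigma^2\mathrm{Id}+O(\sigma^3).$$
Since $\nabla\psi(\theta)=\nabla^2\psi(0)\theta+O(\|\theta\|^2)$ and $\nabla^2\psi(0)=\mathcal I+O(\zeta)$, it follows that
$$\mathbb E_x\theta=O(\sigma^2),\qquad\mathbb E_x[\theta\theta^{\mathsf T}]=\sigma^2\mathcal I^{-1}+O(\sigma^2\zeta).\tag{10}$$
In particular, $\mathbb E_xG=G(0)+O(\sigma^2\|G\|_{C^2})$ for smooth $G$. By (3),
$$m-f(0)=v\,\mathbb E_x[\omega(f-f(0))]+\alpha^2\,\mathbb E_x[(1-f^2)\omega]\,e,\qquad m-y=v\,\mathbb E_x[\omega(f-f(0)-e)].$$
These identities give the first and third bounds in (8), and the formula for $S(m-y)$. The equation $\nabla\psi(0)=0$ reads $u(\omega e)=0$. Since $\omega-1=\alpha^2f^2\omega$, it gives the second bound in (8).

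Finally, with $D_a(\theta)=\partial_af(\theta)-\partial_af(0)$,
$$u(m-y)_a=v\,\mathbb E_x\partial_a\psi-v\,\mathbb E_x\langle\omega(f-f(0)),D_a\rangle+v\,\mathbb E_x\langle\omega e,D_a\rangle .$$
By (10), the second expectation is $\sigma^2\Gamma_a+O(\sigma^2\zeta)$ and the third is $O(\sigma^2\zeta)$. This proves (9). ∎

## B. The sampler stays on typical inputs

The sampler does not have marginals $\mu_{\alpha_k}$. To use Lemma A.3 and Assumption 2.2, we must therefore control the inputs it visits. Write $\sigma_k,v_k,y_k$ for the quantities at step $k$. For a constant $A\ge2$, let $k_0$ and $k_1$ be the first even indices with $\sigma_k^2\le1/(AL)$ and $\sigma_k^2\le1/(2AL)$, respectively.

**Proposition B.1.** *There is a constant $C_1$ such that the following holds for every large enough constant $A$, with $\zeta_k=C_1\sigma_k\sqrt L$. There is a process $(\bar X_k)_{k\ge k_0}$, started from $X_{k_0}$ and built from the exact denoiser, with these properties.*

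1. *The density of $\bar X_k$ with respect to $\mu_{\alpha_k}$ has $\mathrm L^2(\mu_{\alpha_k})$ norm at most $d^C$.*
2. *With probability at least $1-d^{-15}$, $\bar X_k$ is $\zeta_k$-typical for every $k\ge k_1$.*
3. *Its path law is within total variation $d^{-15}+d^C\varepsilon$ of that of $(X_k)_{k\ge k_0}$.*

*Proof.* Group the steps into *rounds*. A round starting at an even $k$ with $\alpha_k\le1/L$ consists of two steps and is called a *pair*. Each later round consists of one step. The constants $C_0,B,C_1$ below are chosen in this order and do not depend on $A$.

**Step 1: reaching the manifold.** Use the exact denoiser, and consider a pair starting at $k\in[k_0,k_1)$. Given the past, $X_k\sim\mathrm{Rad}(\alpha q)$ with $q$ bounded and $\alpha=o(\sigma)$. Let $\xi=y_k-q$ and $\bar f(x)=\mathbb E_xf$.

Let $a_i$ and $V_i$ be the posterior mean and variance of $f_i(\theta)$ when the $i$th bit is omitted. Bayes' rule gives $\bar f_i=a_i+\alpha x_iV_i/(1+\alpha x_ia_i)$. Hence
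$$\mathbb E[\xi_i\bar f_i]=(1-\alpha^2q_i^2)\,\mathbb E\frac{V_i}{1-\alpha^2a_i^2}\ge\tfrac12\mathbb EV_i .$$
Restoring the $i$th bit changes the posterior density by a bounded factor. Summing over $i$ and using Lemma A.1,
$$\mathbb E\,\mathbb E_{X_k}|f(\theta)-\bar f|^2\lesssim\mathbb E\langle\xi,\bar f\rangle\le\mathbb E[\![\xi]\!]\lesssim\sigma .$$
Now $\sigma^2L\asymp1/A$, while $\sigma\to0$ and $|m_\alpha-\bar f|\lesssim\alpha$. By Markov's inequality, with probability $1-o(1)$ some $\theta$ satisfies $|m_\alpha(X_k)-f(\theta)|\le2\sigma\sqrt L$.

Lemma A.1 then gives $[y_{k+1}-f(\theta)]\lesssim\sigma\sqrt L$ with probability $1-o(1)$. For large $A$, Lemma A.3(a) applies, so the second denoiser output is also within $O(\sigma\sqrt L)$ of $f(\theta)$. Thus, with conditional probability at least $1/2$, the extrapolated vector is within $C_0\sigma\sqrt L$ of $f(M)$. Call such a pair *successful*.

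There are at least $c/h\ge L^2$ pairs before $k_1$, so one succeeds except with probability $2^{-L^2}$. Let $\bar X$ follow the exact sampler through the first successful pair. If there is none, restart it at $k_1$ from $\mu_{\alpha_{k_1}}$. Condition on the history just before the last draw of that pair, or before the restart. By (5), the next state has a density $\rho$ with
$$H:=\log\|\rho\|_2^2\le CL.\tag{11}$$

**Step 2: guarded rounds.** From then on, modify each round as follows. Let $\alpha,\sigma,v$ refer to its start, and draw $\vartheta$ from the posterior given its initial state. At each step, let $q$ be the bracket in (1) computed with the exact denoiser, and let $q^\vartheta$ be the same bracket computed with $m^\vartheta$. Use $q$, unless
$$|q-q^\vartheta|>v\sigma\sqrt{BL},\tag{12}$$
in which case use $q^\vartheta$.

Let $\alpha'$ be the level at the end of the round, and split off the final flips of the last step. Compare the round with a reference round that always uses $q^\theta$. Started from $P_{\alpha,\theta}$, the reference round has independent coordinates, and each $q^\theta$ has mean $f(\theta)$. Its state before the final flips therefore has law $P_{\tilde\alpha',\theta}$. By (4), (5) and (12), the likelihood ratio of each guarded step has conditional second moment at most $e^{CBvL}$ under the reference.

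If the initial state has density $\rho$, its joint law with $\vartheta$ is $\rho(x)\pi(d\theta)P_{\alpha,\theta}(dx)$. Put $G(\theta)=\int\rho^2dP_{\alpha,\theta}$. Then $\int G\,d\pi=e^H$, and $\sup G\le d^Ce^H$ by (5). By Jensen's inequality, the joint density before the final flips has, at fixed $\theta$, squared $\mathrm L^2(P_{\tilde\alpha',\theta})$ norm at most $e^{CBvL}G(\theta)$.

Apply (T2) at fixed $\theta$ with exponent $\ell=2+cv'$, and then forget $\theta$. The density $\rho'$ at the end of the round satisfies
$$\|\rho'\|_\ell^\ell\le e^{CBvL}\int G^{\ell/2}d\pi\le e^{CBvL}\,d^{C(\ell-2)}\,e^{\ell H/2}.$$
Since $\rho'$ is a probability density, $\|\rho'\|_2^2\le(\|\rho'\|_\ell^\ell)^{1/(\ell-1)}$. Using $v'\le v$, we obtain
$$H'\le(1-cv')H+CBLv .$$
For $\bar H=H+CBLv$, this gives $\bar H'\le(1-cv')\bar H+2CBLv'$. Together with (11), it shows that $H\lesssim BL$ at the end of every round. The same likelihood-ratio bound covers the middle state of a pair.

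For $k<k_1$, the law of $\bar X_k$ is a mixture of laws $\mathrm{Rad}(\alpha_kq)$ with bounded $q$. By (5), its density has norm at most $d^Ce^{CAL}$. This proves claim 1.

By Lemma A.1, the $\zeta_k$-atypical set has $\mu_{\alpha_k}$-measure at most $d^{C-cC_1^2}$. By Cauchy–Schwarz and $H\lesssim BL$, a large $C_1$ makes its probability at most $d^{-20}$ at each step after (11). This proves claim 2. We now take $A$ so large that $\zeta_k\le C_1/\sqrt A$ is a small multiple of $\zeta_0$.

**Step 3: the guard is rarely used.** At a typical initial state, Lemma A.3(a) gives $\operatorname{dist}(\vartheta,\hat\theta)\le C\sigma\sqrt L$ except with probability $d^{-20}$. Here $C$ does not depend on $B$ or $C_1$. By (4), event (12) then does not occur at the first step, provided $B$ is large.

Consider the second step of a pair. By (8) and Lemma A.1, except with probability $d^{-20}$,
$$[y_{k+1}-f(\hat\theta)]\lesssim\sigma\sqrt L+\sigma^2+\alpha^2\zeta_k\lesssim\sigma\sqrt L .$$
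The constant is again independent of $B$ and $C_1$, because $\alpha\le1/L$ and $d$ is large. By Lemma A.3(a), the second posterior is within $O(\sigma\sqrt L)$ of $\vartheta$ in mean distance. So (12) does not occur at this step either. Since $K\le d^2$, a restart or a guard is used with probability at most $d^{-15}$.

Finally, couple $X$ and $\bar X$ step by step. While they agree and no guard or restart is used, they separate at step $k$ with probability at most $Cd(\delta_k+\gamma_k\delta_{k-1})$, where $\delta_k=|\hat m_{\alpha_k}-m_{\alpha_k}|(\bar X_k)$. Claim 1 and Cauchy–Schwarz give $\mathbb E\delta_k\le d^C\varepsilon$. This proves claim 3. ∎

## C. Convergence of denoise–renoise samplers

By claim 3 of Proposition B.1, at a total variation cost $2d^{-15}+d^C\varepsilon$ we may use the exact denoiser from $k_0$ on. We do so throughout this appendix.

Outside an event of probability $O(d^{-15})$, every $X_k$ with $k\ge k_1$ is then $\zeta_k$-typical, and the noise $\xi$ added at step $k$ satisfies $[\xi]\lesssim\zeta_k$. The quadratic expressions in $\xi$ used below are always $O(d)$. The exceptional event thus contributes $O(d^{-14})$ per step, and we omit it.

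We also have
$$\mathrm{KL}(\mathrm{Law}(X_k)\,|\,\mu_{\alpha_k})\lesssim L,\qquad k\ge k_1.\tag{13}$$
Indeed, this law is a mixture of a law whose density has $\mathrm L^2$ norm at most $2d^C$ and a law of weight at most $d^{-15}$. Every law has relative entropy $O(d)$, so (13) follows by convexity.

**Lemma C.1.** *If $|\mathbb E\varphi(\Theta(X_K))-\pi_\beta(\varphi)|\le\delta\|\varphi\|_{C^3}$ for all smooth $\varphi$, then*
$$\mathcal W(\mathrm{Law}(X_K),\mu^{(\beta)})\lesssim\delta^{1/3}+\sqrt{L/d}.$$

*Proof.* Mollifying a centered 1-Lipschitz function at scale $s$ changes it by $O(s)$ and gives it $C^3$ norm $O(s^{-2})$. Hence $W_1(\mathrm{Law}(\Theta(X_K)),\pi_\beta)\lesssim\delta^{1/3}$.

Draw $\vartheta$ from the posterior given $X_K$. By Lemmas A.2 and A.3(a), $\mathbb E\operatorname{dist}(\vartheta,\Theta(X_K))\lesssim\sqrt{L/d}$. By (13) and the chain rule, $\mathbb E\,\mathrm{KL}(\mathrm{Law}(X_K\mid\vartheta)\,|\,P_{1,\vartheta})\lesssim L$. Conclude with (T1) and $\mathcal W(P_{1,\theta},P_{1,\theta'})\lesssim\operatorname{dist}(\theta,\theta')$. ∎

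### C.1 Proof of Theorem 2.3

Let $\|\varphi\|_{C^3}\le1$ and $\Phi=\varphi\circ\Theta$.

**Pairs.** Consider a pair starting at $k\ge k_1$, and drop the index $k$. Let $m$ and $m'$ be its two denoiser outputs, and write
$$y'=m+\xi,\qquad q=m'+\gamma(m'-m),\qquad y''=q+\xi',$$
where $\xi$ and $\xi'$ are conditionally centered. Work in a normal chart at the likelihood maximizer $\hat\theta$ of $y$, and put $r=\zeta^3+\alpha^2\zeta^2$. By (7)–(9) and $\Gamma=O(\alpha^2)$,
$$\Theta(m)=\Theta(y)+\sigma^2\nabla\log p+O(r).\tag{14}$$
By (7),
$$\Theta(y')=\Theta(m)+u(\xi)+N+O(r),\tag{15}$$
where $N=S(\xi)u(\xi)+S(\xi)u(m-f(\hat\theta))+S(m-f(\hat\theta))u(\xi)$. We have $N=O(\zeta^2)$, and its conditional mean is $O(1/d)$ by (6) and (2).

The maximizer $\hat\theta'$ of $y'$ is within $O(\zeta)$ of $\hat\theta$. With parallel frames, the transition between the two normal charts has derivative $\mathrm{Id}+O(\zeta)$ at the points involved. So (14) at the second step becomes, in our chart,
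$$\Theta(m')=\Theta(y')+\sigma'^2\nabla\log p+O(r).\tag{16}$$

By (2), $S(f(\hat\theta')-f(\hat\theta))=O(\zeta^2)$. Together with (8), this shows that each $w\in\{m,m',q\}$ satisfies $[w-f(\hat\theta)]\lesssim\zeta$ and $S(w-f(\hat\theta))=O(\zeta^2+\alpha^2\zeta)$. Hence $\Theta(w)=u(w-f(\hat\theta))+O(r)$, and linearity of $u$ gives
$$\Theta(q)=\Theta(m')+\gamma(\Theta(m')-\Theta(m))+O(r).\tag{17}$$

As in (15), $\Theta(y'')=\Theta(q)+u(\xi')+N'+O(r)$, where $N'=O(\zeta^2)$ has conditional mean $O(1/d)$. Combining these identities,
$$\Theta(y'')-\Theta(y)=\big(\sigma^2+(1+\gamma)\sigma'^2\big)\nabla\log p+(1+\gamma)\big(u(\xi)+N\big)+u(\xi')+N'+O(r).$$
The three values of $\sigma^2$ in a pair agree up to a factor $1+O(h)$. By (6), $(1+\gamma)u(\xi)+u(\xi')$ is centered with covariance $(1+(1+\gamma)^2)\sigma^2\mathrm{Id}+O(h\sigma^2+1/d)$. The drift is $(2+\gamma)\sigma^2\nabla\log p+O(h\sigma^2)$.

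Expand $\varphi$ to second order and use $\alpha^2\zeta^2\lesssim L/d$. With $s_k=\frac12(1+(1+\gamma)^2)\sigma_k^2$ and $\beta$ as in the theorem,
$$\mathbb E\big[\Phi(y_{k+2})-\Phi(y_k)-s_k\mathcal A_\beta\varphi(\Theta(y_k))\big]=O\big(L^{3/2}\sigma_k^3+h\sigma_k^2+L/d\big).\tag{18}$$

**Single steps.** Here $\alpha_k>1/L$. The noise is centered, and $u(m-y)=O(\zeta^2)$ by (9). Thus (7) gives
$$|\mathbb E[\Phi(y_{k+1})-\Phi(y_k)]|\lesssim\zeta_k^2\lesssim L^3/d.\tag{19}$$

**Summation.** Let $\Lambda_k$ be the sum of $s_j$ over pairs starting at $j\ge k$, and put $\varphi_k=\mathsf P_{\Lambda_k}\varphi-\pi_\beta(\varphi)$. Telescope $\mathbb E\varphi_k(\Theta(y_k))$ over the rounds from $k_1$ to $K$. By (T3), (18) and (19),
$$|\mathbb E\varphi(\Theta(X_K))-\pi_\beta(\varphi)|\lesssim e^{-c\Lambda_{k_1}}+\sum_{\text{pairs }k\ge k_1}s_k(L^{3/2}\sigma_k+h)e^{-c\Lambda_k}+\frac{KL^3}d .$$

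Pairs with $\alpha_k>1/(2L)$ have $s_k\lesssim L^2/d$, so the last term absorbs them. Any other pair is followed by at least $c/h$ pairs with comparable $\sigma$, which gives $\Lambda_k\gtrsim\sigma_k^2/h$. Since $s_k=\Lambda_k-\Lambda_{k+2}\lesssim1$, the remaining sum is at most
$$C\int_0^\infty\big(L^{3/2}\sqrt{h(1+s)}+h\big)e^{-cs}\,ds\lesssim L^{3/2}\sqrt h .$$
Also $\Lambda_{k_1}\gtrsim1/(Lh)\ge h^{-2/3}$. Lemma C.1 therefore applies with $\delta=C(L^{3/2}\sqrt h+KL^3/d)$, which proves the theorem. ∎

### C.2 Proof of Theorem 2.4

We may assume $hd\le L^{-16}$. Also $hd\gtrsim1/d$, because $K\le d^2$. For a grid point $t\le1$, we have $\sum_{t_k\le t}v_k\gtrsim t^2/h$. We can therefore choose $k_*$ such that
$$L^2\le\sum_{k\ge k_*}\frac{v_k}d\le L^2+1,\qquad v_k\le v_*:=CL\sqrt{hd}\quad\text{for }k\ge k_*-1.\tag{20}$$
In this range there is no extrapolation, $v_*=o(1)$ and $\zeta_k^2\asymp L/d$. At a given step, primes refer to the next level.

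**Step 1: the entropy cost of independent sampling.** Split off the final flips. Before them, the sampler has kernel $Q(x)=\mathrm{Rad}(\tilde\alpha'm)$. Compare it with $R(x)=\mathbb E_x\mathrm{Rad}(\tilde\alpha'm^\theta)$, which maps $\mu_\alpha$ to $\mu_{\tilde\alpha'}$. We claim that
$$\mathrm{KL}(Q(x)|R(x))\lesssim v^2\quad\text{for typical }x.\tag{21}$$

Put $a_i(\theta)=\tilde\alpha'(m_i^\theta-m_i)/\sqrt{1-\tilde\alpha'^2m_i^2}$, which has posterior mean zero. By (4) and Lemma A.3(a), $\sum_ia_i(\theta)^2\lesssim v(1+\operatorname{dist}(\theta,\hat\theta)^2/\sigma^2)$. For independent posterior draws $\theta,\theta'$,
$$\chi^2(R|Q)=\mathbb E\prod_i\big(1+a_i(\theta)a_i(\theta')\big)-1\le\mathbb Ee^{\sum_ia_i(\theta)a_i(\theta')}-1\lesssim v^2.$$
The last step uses that the exponent is centered, that the posterior has Gaussian tails, and that $v$ is small.

For any output $z$, the ratio $(1+\tilde\alpha'z_im_i^\theta)/(1+\tilde\alpha'z_im_i)$ is bounded above and below, and has posterior mean $1$ and variance $O(\sigma^2)$. Jensen's inequality gives $\log(R/Q)\ge-Cd\sigma^2\ge-C$. Consequently $\mathrm{KL}(Q|R)\lesssim\chi^2(R|Q)$, which proves (21). For atypical $x$, the same ratio bounds give $\mathrm{KL}(Q|R)\lesssim d$.

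**Step 2: local equilibrium.** Let $\tilde X$ be the state before the final flips that produce $X_{k+1}$, and draw $\vartheta$ from the posterior given $\tilde X$. Set
$$F_{k+1}=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\tilde X\mid\vartheta)\,|\,P_{\tilde\alpha',\vartheta}\big).$$
By the chain rule, the relative entropy of $\tilde X$ with respect to $\mu_{\tilde\alpha'}$ equals $\mathrm{KL}(\mathrm{Law}(\vartheta)|\pi)+F_{k+1}$. The final flips leave the first term unchanged and contract the second by (T2). Writing $E_k$ for the left side of (13), we obtain from (21)
$$E_{k+1}\le E_k+Cv_k^2-v_{k+1}F_{k+1}/8 .$$
Summing, and using (13) and (20),
$$\sum_{k\ge k_*}\frac{v_k}dF_k\lesssim\frac Ld+v_*L^2\lesssim v_*L^2.\tag{22}$$
By Pinsker's inequality, $\mathrm{Law}(X_k)$ is within total variation $\sqrt{F_k}$ of a mixture of the laws $P_{\alpha_k,\theta}$.

**Step 3: the generator.** Let $\|\varphi\|_{C^3}\le1$ and $\Phi=\varphi\circ\Theta$. For typical $x$, expand $\Phi$ at $y$ along $y'-y=(m-y)+\xi$, in a normal chart at $\hat\theta$. By Lemma A.2, the first and second derivatives of $\Phi$ at $y$ differ by $O(\zeta^2)$ and $O(\zeta)$, respectively, from those of
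$$e\mapsto\nabla\varphi\cdot\big(u(e)+S(e)u(e)\big)+\tfrac12\nabla^2\varphi\big(u(e),u(e)\big).$$
We have $\operatorname{Var}\xi_i=\alpha'^{-2}-m_i^2\lesssim v$. By (8), (9) and Lemma A.1,
$$\mathbb E[\Phi(y')-\Phi(y)\mid x]=\Psi(x)+O\big(v\zeta^3+v^2\zeta^2+\zeta L^2/d^2\big),\tag{23}$$
where, summing over repeated indices,
$$\Psi(x)=v\,\nabla\varphi\cdot\big[\sigma^2(\nabla\log p-\Gamma)-S(\omega e)u(e)\big]+\frac1d\Big\langle\operatorname{Var}\xi,\ \partial_a\varphi\,\partial_a\partial_bf\,\partial_bf+\tfrac12\partial_a\partial_b\varphi\,\partial_af\,\partial_bf\Big\rangle .$$
Set $\Psi=0$ at atypical points, so that $|\Psi|\lesssim vL/d$ everywhere.

We now average $\Psi$ under $P_{\alpha,\theta}$. Let $e_0=y-f(\theta)$. Except with probability $d^{-20}$, we have $[\![e_0]\!]\le\zeta$, and moving the base point from $\hat\theta$ to $\theta$ changes $\Psi$ by $O(v\zeta^3)$. The likelihood equation gives, coordinatewise,
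$$e=e_0-\nabla f\cdot\mathcal I^{-1}u(\omega e_0)+O(\zeta^2).$$
Since $\mathbb E\langle e_0,w\rangle\langle e_0,w'\rangle=\sigma^2\langle w,w'/\omega\rangle$, test vectors $w,w'$ satisfy
$$\mathbb E\langle e,w\rangle\langle e,w'\rangle=\sigma^2\big[\langle w,w'/\omega\rangle-u(w)^{\mathsf T}\mathcal I^{-1}u(w')\big]+O(\zeta^3).$$
Take $w=\omega\,\partial_a\partial_bf$ and $w'=\partial_bf$, and sum over $b$. By (2), $\mathbb E[S(\omega e)u(e)]=-\sigma^2\Gamma+O(\zeta^3)$. The two terms involving $\Gamma$ therefore cancel.

Next, $m_i=m_i^\theta+O(v\zeta)$, and $\mathbb E[1-(m_i^\theta)^2]=v(1-f_i^2)\omega_i=v+O(v^2)$. Hence $\mathbb E\operatorname{Var}\xi_i=v+v'+O(v^2+v\zeta)$. Using (2) and $\sigma^2=(1+O(v))/d$,
$$\int\Psi\,dP_{\alpha,\theta}=\frac vd\,\mathcal A_1\varphi(\theta)+O\Big(v\zeta^3+\frac{v^2+v-v'}d\Big).\tag{24}$$

The function $\Psi(x)-\frac vd\mathcal A_1\varphi(\Theta(y))$ is $O(vL/d)$, and its mean under every $P_{\alpha,\theta}$ is bounded by the error in (24). By Step 2, its mean under $\mathrm{Law}(X_k)$ has an additional error $O(v_kL\sqrt{F_k}/d)$.

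**Step 4: summation.** Telescope as in Appendix C.1, with $\beta=1$ and clock increments $v_k/d$ for $k\ge k_*$. By (20), the initial term is $O(e^{-cL^2})$. With $\zeta\asymp\sqrt{L/d}$ and $K\le d^2$, the errors in (23), (24) and (T3) sum to $O(L^3(\zeta+v_*))$. By Cauchy–Schwarz and (22),
$$L\sum_{k\ge k_*}\frac{v_k}d\sqrt{F_k}\lesssim L^3\sqrt{v_*}.$$
The total is $O(L^4(hd)^{1/4})$, and Lemma C.1 proves the theorem. ∎

### C.3 Proof of Proposition 2.5

Couple $Z\sim\mu^\star$ and $Z'\sim\mu^{(\beta)}$ optimally, and attach their latent variables $\theta$ and $\theta'$. Put $e=Z-f(\theta)$ and $e'=Z'-f(\theta')$, and let $D$ be the fraction of differing bits. Then
$$|f(\theta)-f(\theta')|^2=\langle Z-Z'-e+e',\,f(\theta)-f(\theta')\rangle\lesssim\big(D+[e]+[e']\big)\operatorname{dist}(\theta,\theta').$$
Assumption 2.1 gives $\operatorname{dist}(\theta,\theta')\lesssim D+[e]+[e']$. Take expectations and apply Lemma A.1 with $\alpha=1$. ∎
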